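\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\proj}[1]{\mathsf{\Pi}^{#1}}
\newcommand{\ext}[1]{{\textstyle\bigwedge^{#1}}}
\newcommand{\conf}{\mathsf{Conf}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title[Optimality of the determinantal variance]{On the optimality of the determinantal variance for polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Interpolation at the points of a determinantal process of finite rank has unbiased exterior powers, whose variance was computed by Kassel and L\'evy. We prove that for polynomials of degree less than $n$ in one real variable, every random set of $n$ nodes whose first $2m$ exterior powers are unbiased has exactly this variance for its $m$-th power. If the first $r\ge \max(m,2)$ powers are unbiased and the reference measure has infinite support, the worst-case variance is at least of order $n^{\min(m,\lfloor r/2\rfloor)}$. We construct measures, depending on $n$ and $r$, for which this order is attained. Finally, among regular point-separating real spaces of dimension at least three over a non-atomic measure, the case $m=1$ of this rigidity characterizes weighted polynomials in one variable.
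\end{abstract}

\maketitle

\section{Introduction}

Interpolation is the simplest way of projecting a function on a finite dimensional space, but the projection that it produces is oblique. Ermakov and Zolotukhin \cite{EZ} found in 1960 that it becomes orthogonal on average when the nodes form what is now called a determinantal point process, see also \cite{GBV}. For spanning trees, this phenomenon goes back to Kirchhoff (see \cite{Lyons}), and in numerical linear algebra it is known as the unbiasedness of volume sampling \cite{DW}. Kassel and L\'evy \cite{KL3,KL} proved that all the minors of the random projection are unbiased too, so that it is determinant preserving in the sense of \cite{DLM}, and they computed the variance of its exterior powers.

Their result is as follows. Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $S$, and $E$ the space of real, everywhere defined, square-integrable Borel functions on $S$. Let $H\subseteq E$ be spanned by orthonormal functions $\varphi_1,\ldots,\varphi_n$, and let $\proj{H}$ be the orthogonal projection on $H$. We endow the set $\conf_n(S)$ of $n$-point subsets of $S$ with the measure $\mathrm{d}X$ induced by $\lambda^{\otimes n}/n!$. For $X=\{x_1,\ldots,x_n\}$, we set $D(X)=\det(\varphi_j(x_i))$. If $D(X)\neq0$, we call $X$ a \emph{uniqueness set}, and denote by $\rP_Xf$ the element of $H$ that agrees with $f$ on $X$. The determinantal measure is $\mu=D(X)^2\dd X$. We say that $H$ is \emph{regular} if $\mathrm{d}X$-almost every $X$ is a uniqueness set.

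The product $F=f_1\wedge\ldots\wedge f_m$ is the function $\det(f_j(y_i))$ in $L^2(S^m,\lambda^{\otimes m}/m!)$, and we write $\ext{m}\rP_XF=\rP_Xf_1\wedge\ldots\wedge\rP_Xf_m$. Let $\mathsf{\Pi}_kF$ be the component of $F$ with $k$ factors in $H^\perp$ and $m-k$ factors in $H$.

\begin{theorem}[{Kassel and L\'evy \cite[Theorem 2.2]{KL}}]\label{thm:KL}
If $\X$ has law $\mu$, then for all $m\le n$ and all $F=f_1\wedge\ldots\wedge f_m$ with $f_1,\ldots,f_m\in E$,
\begin{equation}\label{eq:mean}
\E\big[\ext{m}\rP_\X F\big]=\ext{m}\proj{H}F .
\end{equation}
If moreover $H$ is regular,\footnote{The functions are continuous in \cite{KL}, but the proof does not use this. Regularity is not mentioned there, but is needed for \eqref{eq:var}: if $H$ is spanned by the indicators of a partition of $S$, then $\Var(\rP_\X f)$ equals $\|\proj{H^\perp}f\|^2$ instead of $n\|\proj{H^\perp}f\|^2$. For $m=1$, this restriction is well known \cite{DW}.} then
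\begin{equation}\label{eq:var}
\Var\big(\ext{m}\rP_\X F\big)=\sum_{k=1}^m\binom{n-m+k}{k}\|\mathsf{\Pi}_kF\|^2 .
\end{equation}
\end{theorem}

Can another law of the nodes keep \eqref{eq:mean} and do better than \eqref{eq:var}? Let us say that a random uniqueness set $\X$ is \emph{unbiased to order $r$} if \eqref{eq:mean} holds, the expectation being well defined, for all $m\le r$ and all $F$. We set
\[V_m(\X)=\sup\big\{\Var\big(\ext{m}\rP_\X F\big): F=f_1\wedge\ldots\wedge f_m,\ \|F\|\le1\big\}.\]
For the determinantal process, $V_m=\binom nm$ if $H$ is regular and $\dim H^\perp\ge m$.

Order $n$ leaves no freedom: with $f_i=g\varphi_i$, it prescribes $\E\prod_{x\in\X}g(x)$ for all bounded $g$, so that $\X$ has law $\mu$. Order $1$ can leave a lot. For trigonometric polynomials of degree at most $(n-1)/2$ on the circle, with $n$ odd, a uniformly rotated regular $n$-gon is unbiased to order $1$ and has $V_1=1$ instead of $n$.

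The earlier results on optimality that we know of concern $m=1$. The admissibility of random quadrature formulas was studied by Granovskii \cite{Granovskii}, among others. The factor $n$ is optimal in the worst case over $H$, as shown by an example in which $S$ has $n+1$ points, see \cite{Epperly} and \cite[Section 10.6.2]{EKN}. Minimax bounds for random embeddings are proved in \cite{EW}, and \cite{RBS} determines when volume sampling itself, with more than $n$ points, attains its covariance bound. These results do not give a lower bound for a prescribed space $H$, and the rotated polygon shows that the bound $n$ cannot hold for such a space without a further assumption.

We show here that the exterior powers supply this assumption. For polynomials in one variable and an arbitrary reference measure, \emph{unbiasedness to order $2m$ implies the variance formula \eqref{eq:var}} (Theorem~\ref{thm:rigidity}). On the circle, $V_1$ thus jumps from $1$ to $n$ as soon as the $2\times2$ minors are required to be unbiased. For fixed $r\ge2$, all $m\le r$, and a measure with infinite support, we obtain a lower bound on $V_m$ of order $n^{\min(m,\lfloor r/2\rfloor)}$. Our main construction shows that this exponent is attained, for all $m\le r$ at once, by a suitable lacunary measure (Theorem~\ref{thm:sharp}). In particular, $2m$ cannot be replaced by $2m-1$.

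The rigidity is special to polynomials. There are regular spaces on finite sets for which order $r$ is compatible with a variance bounded independently of $n$ (Theorem~\ref{thm:bounded}). Moreover, if $\lambda$ has no atoms, $n\ge3$, and $H$ is regular and separates points, then order $2$ forces the determinantal variance only for weighted polynomials in one variable (Theorem~\ref{thm:converse}). For classical weights, the smallest possible order of $V_m$ when $2\le m\le r<2m$ remains to be determined.

\section{The rigidity theorem}

We say that $H$ is a \emph{polynomial space} if it is spanned by $w,w\xi,\ldots,w\xi^{n-1}$, where $w:S\to\R\setminus\{0\}$ and $\xi:S\to\R$ are Borel and $\xi$ is injective. Every set of $n$ points is then a uniqueness set. This covers all orthogonal polynomial ensembles on the line, discrete or continuous. It also covers trigonometric polynomials, by taking $S=(-\pi,\pi)$, $\xi(\theta)=\tan(\theta/2)$ and $w(\theta)=\cos^{n-1}(\theta/2)$.

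\begin{theorem}\label{thm:rigidity}
Let $H$ be a polynomial space, $\X$ a random set unbiased to order $r$, and $1\le m\le n$. Then \eqref{eq:var} holds for every $F=f_1\wedge\ldots\wedge f_m$ such that at most $r/2$ of the $f_i$ lie outside $H$. In particular, it holds for every $F$ if $2m\le r$. If $r\ge2$, $k=\min(m,\lfloor r/2\rfloor)$ and $\dim H^\perp\ge k$, then
\begin{equation}\label{eq:lower}
V_m(\X)\ge\binom{n-m+k}{k}.
\end{equation}
\end{theorem}

The law of $\X$ is not assumed to have a density, and the finiteness of the variance is part of the conclusion. Note also that a linear rule with values in $H$, which reads a function at $n$ points and is exact on $H$, is necessarily of the form $\rP_X$.

For $I\subseteq\{1,\ldots,n\}$, let $\varphi_I$ be the exterior product of the $\varphi_i$, $i\in I$. We will use Cramer's identity for minors \cite[Proposition 2.3]{KL}, which states that for $|I|=m$ and every uniqueness set $X$,
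\begin{equation}\label{eq:cramer}
D(X)\,\big\langle\varphi_I,\ext{m}\rP_XF\big\rangle=\pm(\varphi_{I^c}\wedge F)(X),
\end{equation}
with a sign that depends only on $I$. Hence, if $H$ is regular and $\X$ has law $h\mu$, then
\begin{equation}\label{eq:second}
\E\big\|\ext{m}\rP_\X F\big\|^2=\sum_{|I|=m}\int h(X)\,(\varphi_{I^c}\wedge F)(X)^2\dd X .
\end{equation}
Recall also the inequality $\|f\wedge G\|\le\|f\|\|G\|$, valid for $f\in E$ and any antisymmetric $G$.

The first step of the proof converts \eqref{eq:mean} into a statement on ratios of characteristic polynomials. It is a form of the argument by which Borodin, Olshanski and Strahov \cite[Proposition 2.2]{BOS} relate the averaged Giambelli formula to the identities of Fyodorov and Strahov. What we add is that products of ratios are again ratios, so that means determine covariances.

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
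Dividing all functions by $w$ and replacing $\lambda$ by the image of $w^2\lambda$ under $\xi$, we may assume that $S$ is a Borel subset of $\R$, that $\lambda$ is finite, and that $H$ is the space of polynomials of degree less than $n$. We extend $\rP_X$ to complex functions by linearity.

Set $\chi_X(u)=\prod_{x\in X}(u-x)$. By a \emph{ratio of length $j$} we mean a function
\[X\longmapsto\prod_{a=1}^j\frac{\chi_X(u_a)}{\chi_X(v_a)},\qquad u_a\in\R,\quad v_a\in\mathbb{C}\setminus\R .\]
It is bounded in $X$, locally uniformly in the parameters. Let $\mathcal R_j$ be the span of the ratios of length at most $j$, so that $\mathcal R_0$ consists of the constants.

We claim that every element of $\mathcal R_r$ has the same mean under the law of $\X$ as under $\mu$. The interpolating polynomial of $\gamma_v(x)=1/(v-x)$ is
\[(\rP_X\gamma_v)(u)=\frac1{v-u}\Big(1-\frac{\chi_X(u)}{\chi_X(v)}\Big).\]
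By multilinearity of the determinant, it follows that
\begin{equation}\label{eq:cauchy}
\det\big((\rP_X\gamma_{v_b})(u_a)\big)_{a,b\le j}\equiv(-1)^j\det\Big(\frac1{v_b-u_a}\Big)_{a,b\le j}\ \prod_{a=1}^j\frac{\chi_X(u_a)}{\chi_X(v_a)}\pmod{\mathcal R_{j-1}}.
\end{equation}
For $j\le r$, the left-hand side has the same mean under both laws. The Cauchy determinant is not zero when the $u_a$ are distinct and the $v_b$ are distinct. The claim follows by induction on $j$, coincident parameters being obtained by dominated convergence.

Now let $k$ be any integer with $2k\le r$, and consider $W=\rP_Xf_1\wedge\ldots\wedge\rP_Xf_k$. Assume first that the $f_i$ belong to the space $\mathcal G$ of real-valued linear combinations of the $\gamma_v$. Evaluations at points of $\R^k$ span the dual of $\ext{k}H$, so that by \eqref{eq:cauchy} the coordinates of $W$ belong to $\mathcal R_k$. Their pairwise products belong to $\mathcal R_{2k}\subseteq\mathcal R_r$. Therefore $W\otimes W$ has the same mean under both laws. In particular, by \eqref{eq:second}, under both laws,
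\begin{equation}\label{eq:apriori}
\E\|W\|^2\le\binom nk\prod_{i=1}^k\|f_i\|^2 .
\end{equation}

Let next $f_1,\ldots,f_k\in E$ be arbitrary. Put $\rho(B)=\E|\X\cap B|$ and $\lambda'=\lambda+(1+\sum_if_i^2)^{-1}\rho$. The measure $\lambda'$ is finite and the $f_i$ belong to $L^2(\lambda')$. The space $\mathcal G$ is dense in $L^2(\lambda')$, since a finite signed measure is determined by its Cauchy transform. Choose $f_i^{N}\in\mathcal G$ converging to $f_i$ in $L^2(\lambda')$ and $\lambda'$-almost everywhere. Under both laws, the corresponding vectors $W^N$ converge almost surely to $W$, and they form a Cauchy sequence in $L^2$ by \eqref{eq:apriori} and multilinearity. Hence $W$ is square-integrable, and has the same mean and covariance under both laws.

If $f_{k+1},\ldots,f_m\in H$, then $\ext{m}\rP_XF=W\wedge f_{k+1}\wedge\ldots\wedge f_m$ is a fixed linear function of $W$, so that \eqref{eq:var} follows from Theorem~\ref{thm:KL}. For \eqref{eq:lower}, take the $f_i$ orthonormal, with $k$ of them in $H^\perp$ and the others in $H$.
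\end{proof}

On the circle with its uniform probability measure, the mechanism can be seen on one pair of functions, and it tolerates a small bias. Let $H$ be the complex span of $1,\ldots,z^{n-1}$ and write $\chi_X=\sum_bc_bz^b$, so that $|c_0|=1$ and $c_b=c_0\bar c_{n-b}$. Then
\[\rP_Xz^n=-\sum_{b<n}c_bz^b\qquad\text{and}\qquad\rP_Xz^{-1}=-\sum_{b<n}\bar c_{n-1-b}z^b .\]
For $b<(n-1)/2$, the coordinate of their exterior product on $z^b\wedge z^{n-1-b}$ is $|c_b|^2-|c_{b+1}|^2$. For any random $\X$, let $\delta$ be the norm of the mean of this product. The Cauchy--Schwarz inequality gives $\E|c_b|^2\ge1-\delta\sqrt b$ for $b\le(n-1)/2$, whence $\E\|\rP_\X z^n\|^2\ge\min\big(n/4,1/(8\delta^2)\big)$.

\section{The sharpness theorem}

We now show that the exponent of $n$ in \eqref{eq:lower} is the best possible.

\begin{theorem}\label{thm:sharp}
For every $r\ge1$, there is a constant $C_r$ with the following property. For every $n\ge r$, there exist a measure $\lambda$ on $\R$, whose density is a compactly supported step function, and a random set $\X$, unbiased to order $r$ for the polynomials of degree less than $n$, such that
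\[V_m(\X)\le C_r\,n^{\min(m,\lfloor r/2\rfloor)}\qquad\text{for all }1\le m\le r.\]
\end{theorem}

The same method shows that regularity alone gives no lower bound growing with $n$.

\begin{theorem}\label{thm:bounded}
For all $n>r\ge1$, there exist a finite set $S$ with at least $2n$ points, endowed with the counting measure, a regular space $H$ of dimension $n$, and a random set $\X$ unbiased to order $r$, such that $V_1(\X)\le2r+2$ and $V_m(\X)\le8^r$ for all $m\le r$.
\end{theorem}

In both cases, the determinantal process has $V_m=\binom nm$. We will choose $H$ so that most of this variance comes from very unlikely configurations, and then remove these configurations without changing the first $r$ means.

Let us call a signed measure $\tau$ on uniqueness sets \emph{$r$-neutral} if it has total mass zero and $\int\ext{m}\rP_XF\dd\tau(X)=0$ for all $1\le m\le r$ and all $F$. We identify a function $c$ on a finite set $Z\subseteq S$ with the linear form $f\mapsto\sum_{z\in Z}c(z)f(z)$.

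\begin{proposition}\label{prop:neutral}
Let $Z$ be a finite set all of whose $n$-point subsets are uniqueness sets. Let $c_1,\ldots,c_n$ be functions on $Z$, at least $r+1$ of which vanish on $H$ as linear forms. Then the signed measure $\sigma(X)=D(X)\det(c_i(x_j))$ on $\conf_n(Z)$ is $r$-neutral.
\end{proposition}

\begin{proof}
Let $|I|=m$, with $0\le m\le r$. By \eqref{eq:cramer} and the Cauchy--Binet formula, the sum $\sum_X\sigma(X)\langle\varphi_I,\ext{m}\rP_XF\rangle$ is, up to sign, the determinant obtained by applying $c_1,\ldots,c_n$ to the functions $\varphi_i$, $i\notin I$, and $f_1,\ldots,f_m$. This matrix has a zero block of size $(r+1)\times(n-m)$, and is singular since $r+1+n-m>n$. The case $m=0$ gives the total mass.
\end{proof}

We will use two instances of this proposition.

\smallskip
\noindent(a) Let $Z=Y\sqcup A\sqcup B$, with $|A|=|B|=r+1$ and $|Y|=n-r-1$. Take the evaluations at the points of $Y$, and the forms $c_a:f\mapsto f(a)-(\rP_{Y\cup B}f)(a)$ for $a\in A$. Then $\sigma$ is carried by the sets $Y\cup A'$ with $A'\subseteq A\cup B$. The quotient $\sigma/D$ equals $\pm1$ at $Y\cup A$. At the other sets it is, up to sign, a minor of the matrix with entries
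\begin{equation}\label{eq:entries}
c_a(b)=\pm\frac{D(Y\cup(B\setminus\{b\})\cup\{a\})}{D(Y\cup B)},\qquad a\in A,\ b\in B.
\end{equation}

\noindent(b) Let $H$ be a polynomial space and $Z=Y\sqcup T$, with $|Y|=n-i$, $|T|=i+j$, and $i,j\ge r+1$. For $z\in T$, set
\[g(z)=w(z)^2\prod_{y\in Y}(\xi(z)-\xi(y))^2\prod_{z'\in T\setminus\{z\}}(\xi(z)-\xi(z')).\]
Then the following signed measure is $r$-neutral:
\begin{equation}\label{eq:move}
\sigma_{Y,T}(Y\cup T')=\frac{D(Y\cup T')^2}{\prod_{z\in T'}g(z)},\qquad T'\subseteq T,\ |T'|=i.
\end{equation}
Indeed, take the evaluations at the points of $Y$ and, for $0\le l<i$, the function
\[z\longmapsto\frac{\xi(z)^l}{w(z)\prod_{z'\in Z\setminus\{z\}}(\xi(z)-\xi(z'))}.\]
As a linear form, it sends $f$ to the divided difference of order $n+j-1$ of $\xi^lf/w$, so that it vanishes on $H$ if $l<j$. By Vandermonde's formula, the determinant of these $n$ functions at $Y\cup T'$ is $D(Y\cup T')/\prod_{z\in T'}g(z)$, up to a non-zero factor independent of $T'$. The weights \eqref{eq:move} are proportional to those of the interpolation formula for symmetric functions \cite{CL}.

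\begin{lemma}\label{lem:removal}
Fix $(S,\lambda)$ and a Borel set $R\subseteq\conf_n(S)$. Let $H_\eps$ be regular spaces, with determinantal measures $\mu_\eps$, having orthonormal bases that converge in $L^2$ to $(\psi_1,\ldots,\psi_n)$ as $\eps\to0$. Assume that there are signed measures, $r$-neutral for $H_\eps$, whose densities with respect to $\mu_\eps$ converge uniformly to $\one_R$. Then there are random sets $\X_\eps$, unbiased to order $r$ for $H_\eps$, such that for all $m\le r$,
\begin{equation}\label{eq:removal}
\limsup_{\eps\to0}V_m(\X_\eps)\le\sup_{\|F\|\le1}\ \sum_{|I|=m}\int_{R^c}(\psi_{I^c}\wedge F)(X)^2\dd X .
\end{equation}
\end{lemma}

\begin{proof}
Write the densities as $\one_R+\eta_\eps$, and set $h_\eps=1-(\one_R+\eta_\eps)/(1+\|\eta_\eps\|_\infty)$. Then $h_\eps\ge0$, so that $h_\eps\mu_\eps$ is a probability measure, and it is unbiased to order $r$. Moreover $h_\eps\to\one_{R^c}$ uniformly, and $\varphi_{I^c}\wedge F\to\psi_{I^c}\wedge F$ in $L^2$, uniformly for $\|F\|\le1$. It remains to bound the variance by the second moment \eqref{eq:second}.
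\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $n\le3r+1$, the determinantal process itself has $V_m\le2^{3r+1}$. We thus assume that $p=n-3r-1$ is positive.

\smallskip
\noindent\emph{The measure.} Let $d=n+p$. Among the \emph{sites} $1,\ldots,d$, call $2,4,\ldots,2p$ \emph{light}, and the $n$ others \emph{heavy}. The $3r+1$ sites $s>2p$ are all heavy. Let $e_s=1$ if $s$ is heavy and $e_s=0$ otherwise, and set
\[N_s=\sum_{s'<s}e_{s'},\qquad\kappa_s=2N_s+e_s-\tfrac12,\qquad t_s=\eps^{L^{d-s}}.\]
Only finitely many monomials $\prod_st_s^{\alpha_s}$ will occur below, with exponents independent of $L$. We fix $L\ge2$ so large that each of them tends to $0$ with $\eps$ if its first non-zero exponent is positive. All asymptotic notation refers to $\eps\to0$, with $n$ and $r$ fixed.

Let $S$ be the union of the intervals $S_s=\{s\}\times[1,2]$, with Lebesgue measure, and let $H_\eps$ be the polynomial space given by
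\[\xi(s,u)=t_su,\qquad w(s,u)=t_s^{-\kappa_s/2}.\]
For small $\eps$, the map $\xi$ is injective, and $|\xi(z)-\xi(z')|\asymp t_s$ for $z\in S_s$ and $z'\in S_{s'}$ with $s'<s$. The change of variables made in the proof of Theorem~\ref{thm:rigidity} turns $H_\eps$ into the space of polynomials of degree less than $n$, for the density $\sum_st_s^{-\kappa_s-1}\one_{[t_s,2t_s]}$ on $\R$.

The \emph{type} of a configuration $X$ is the sequence $\omega$ given by $\omega_s=|X\cap S_s|$. Up to a normalization, $D(X)$ is $\widetilde D(X)=\prod_iw(x_i)\prod_{i<j}(\xi(x_j)-\xi(x_i))$. On configurations of type $\omega$, we have $\widetilde D^2=O(\prod_st_s^{\alpha_s(\omega)})$, where
\[\alpha_s(\omega)=\omega_s\Big(2\sum_{s'<s}\omega_{s'}+\omega_s-1-\kappa_s\Big).\]
If $\omega$ agrees with $e$ before $s$, then $\alpha_s(\omega)=\omega_s(\omega_s-e_s-\frac12)$, whose only minimum over the integers is at $\omega_s=e_s$. Hence $\widetilde D/\prod_st_s^{\alpha_s(e)/2}$ tends uniformly to $0$ on every type $\omega\neq e$. On the type $e$, with the points $(s,u_s)$ listed in increasing order, it tends uniformly to $\prod_{s\text{ heavy}}u_s^{N_s}$.

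For $s$ heavy, let $\psi_s$ be the function $u^{N_s}\one_{S_s}$, normalized in $L^2$. We have just shown that $\pm D$ converges in $L^2$ to the exterior product of the $\psi_s$. Thus $|\det(\langle\varphi_i,\psi_s\rangle)|\to1$. The singular values of this matrix are at most $1$, so that they all tend to $1$. Therefore $H_\eps$ has an orthonormal basis converging to $(\psi_s)$.

\smallskip
\noindent\emph{The configurations to be removed.} To each type $\omega$ we attach two sets of sites $A$ and $B$, by reading the sites from left to right while keeping a counter, which starts from $q_0=0$. The site $s$ is put
\begin{itemize}
\item in $A$ if $\omega_s=e_s=1$, and either $q_{s-1}>0$ or $s>2p$;
\item in $B$ if $\omega_s=e_s=0$ and $q_{s-1}<0$.
\end{itemize}
We then set $q_s=q_{s-1}+2(\omega_s-e_s)-\one_A(s)+\one_B(s)$. We call $\omega$ \emph{removable} if $|A|\ge r+1$ and $|B|\ge r+1$, and let $R$ be the set of configurations of removable type.

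Fix a removable type $\omega$. Let $Y$ have $\omega_s$ points in $S_s$ for each $s\notin A\cup B$, and no other points. Let $T$ have one point $z_s\in S_s$ for each $s\in A\cup B$. Consider the function $g$ of (b). Uniformly in $Y$ and $T$, the number $|g(z_s)|$ is comparable to a monomial in $t_s,\ldots,t_d$, in which the exponent of $t_s$ is
\[\sum_{s'<s}\big(2\omega_{s'}-\one_A(s')+\one_B(s')\big)-\kappa_s=q_{s-1}-e_s+\tfrac12 .\]
Let $a\in A$ and $b\in B$. At $b$, this exponent is at most $-\frac12$. If $a<b$, then $a\le2p$, so that $q_{a-1}\ge1$ and the exponent at $a$ is at least $\frac12$. Whichever of $a$ and $b$ comes first, the first non-zero exponent of the quotient $g(z_a)/g(z_b)$ is thus positive, and
\begin{equation}\label{eq:quotient}
g(z_a)/g(z_b)\longrightarrow0\qquad\text{uniformly in }Y\text{ and }T.
\end{equation}

Now average the signed measures \eqref{eq:move}, by setting
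\[\tau_\omega=\int\Big(\prod_{a\in A}g(z_a)\Big)\,\sigma_{Y,T}\ \mathrm{d}Y\prod_{s\in A\cup B}\mathrm{d}z_s .\]
For $A'\subseteq A\cup B$ with $|A'|=|A|$, the density of $\tau_\omega$ with respect to $\mu_\eps$ at $Y\cup\{z_s:s\in A'\}$ is
\[\int\frac{\prod_{a\in A\setminus A'}g(z_a)}{\prod_{b\in A'\setminus A}g(z_b)}\prod_{s\in(A\cup B)\setminus A'}\mathrm{d}z_s .\]
For $A'=A$, which corresponds to the configurations of type $\omega$, this equals $1$. Otherwise, the numerator and the denominator have the same positive number of factors, and the integrand tends uniformly to $0$ by \eqref{eq:quotient}. These integrands being bounded, Fubini's theorem applies and shows that $\tau_\omega$ is $r$-neutral. The sum of the $\tau_\omega$ over all removable types therefore satisfies the assumption of Lemma~\ref{lem:removal}.

\smallskip
\noindent\emph{The remaining variance.} In \eqref{eq:removal}, $I$ runs over the sets of $m$ heavy sites. Write $F=\sum_JF_J$, where $F_J$ is the restriction of $F$ to the $m$-point configurations of type $J$. The function $\psi_{I^c}\wedge F_J$ has norm at most $\|F_J\|$, and is supported by the type $e-\one_I+J$. For fixed $I$, these types are distinct. The right-hand side of \eqref{eq:removal} is thus at most
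\begin{equation}\label{eq:count}
\max_J\ \#\{I:e-\one_I+J\text{ is not removable}\}.
\end{equation}
This is at most $n^m$, and it remains to bound it by $n^{\lfloor r/2\rfloor}$ times a constant depending only on $r$.

Let $\omega=e-\one_I+J$, and call $s$ \emph{marked} if $J_s>0$. Since $m\le r$, at least $r+1$ of the last $3r+1$ sites are neither marked nor in $I$, and they belong to $A$. Hence, if $\omega$ is not removable, then $|B|\le r$.

The positive part of the counter can only increase at a marked site $s$, and by at most $2J_s$. It is therefore never larger than $2r$. As long as it is not zero, it decreases at each unmarked heavy site.

Call a site $y$ \emph{free} if $y\le2p-3$ and no site of $[y-4r,y+3]$ is marked. This depends only on $J$, and at most $r(4r+4)+3r+4$ sites are not free. Let $y\in I$ be free. Either no site before $y$ is marked, or the $4r$ sites before $y$ are unmarked and $2r$ of them are heavy. In both cases $q_{y-1}\le0$, and $q_y\le-2$. The sites $y+1$ and $y+3$ are light and unmarked, and the counter does not increase at $y+2$. Hence $y+1$ and $y+3$ both belong to $B$.

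Let $G$ be a maximal set of free elements $y$ of $I$ for which the pairs $\{y+1,y+3\}$ are disjoint. If $\omega$ is not removable, then $|G|\le\lfloor r/2\rfloor$, which leaves at most $(n+1)^{\lfloor r/2\rfloor}$ possibilities for $G$. By maximality, each free element of $I$ belongs to $G+\{-2,0,2\}$. Given $J$ and $G$, the set $I$ is thus contained in a fixed set whose size is bounded in terms of $r$. This gives the required bound on \eqref{eq:count}, and the theorem follows by taking $\eps$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Let $S$ be the disjoint union of $n-r$ blocks $S_1,\ldots,S_{n-r}$ of $2n$ points each. Let $u_1,\ldots,u_n$ be functions on $S$ whose values are algebraically independent. Let $H_\eps$ be spanned by the functions $\one_{S_i}+\eps u_i$ for $i\le n-r$, and $u_i$ for $i>n-r$.

Let $j(X)$ be the number of blocks that $X$ does not meet. The determinant of our $n$ functions on $X$ is $\eps^{j(X)}(d_X+O(\eps))$. Here $d_X\ne0$, because it is the determinant of a matrix formed by non-zero indicator columns with disjoint supports and by columns with algebraically independent entries. Thus $H_0$ has dimension $n$, we have $|D(X)|\asymp\eps^{j(X)}$, and $H_\eps$ is regular for small $\eps>0$. The Gram--Schmidt process gives orthonormal bases converging to a basis $(\psi_i)$ of $H_0$, in which $\psi_i$ is proportional to $\one_{S_i}$ for $i\le n-r$.

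Let $R=\{X:j(X)\ge1\}$ and $X\in R$. Write $X=Y\sqcup A$, where $|A|=r+1$ and $Y$ meets the same blocks as $X$. Let $B$ consist of $r+1$ points of one block missed by $X$, and let $\sigma$ be as in (a). For $A'\neq A$, we have $j(Y\cup A')=j(X)-1$. In particular, the entries \eqref{eq:entries} are bounded. The density $\sigma/D^2$ is thus $\pm1/D(X)$ at $X$, and $O(\eps^{1-j(X)})$ elsewhere, so that a multiple of $\sigma$ has density $\one_{\{X\}}+O(\eps)$. Summing over $X\in R$, we see that Lemma~\ref{lem:removal} applies.

Write $I=I'\sqcup I''$, with $I'\subseteq\{1,\ldots,n-r\}$ and $I''\subseteq\{n-r+1,\ldots,n\}$. Fix $I''$, and let $l=|I''|$. The exterior product $G$ of $F$ with the $\psi_i$, for $i>n-r$ outside $I''$, is a function of $m+r-l$ points, and $\|G\|\le\|F\|$. Decompose $G$ orthogonally according to the number of these points in each block. A given component contributes to the integral over $R^c$ only if its points meet all the blocks indexed by $I'$. This leaves at most $\binom{m+r-l}{m-l}$ choices of $I'$. The right-hand side of \eqref{eq:removal} is therefore at most
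\[\sum_{l=0}^m\binom rl\binom{m+r-l}{r}\le2^r\binom{2r}{r}<8^r,\]
and the sum equals $2r+1$ for $m=1$.
\end{proof}

\section{The converse theorem}

We say that $H$ \emph{separates points} if the evaluations at any two distinct points of $S$ are linearly independent forms on $H$.

\begin{theorem}\label{thm:converse}
Assume that $\lambda$ has no atoms, that $n\ge3$, and that $H$ is regular and separates points. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] Every $\X$ unbiased to order $2$ satisfies $\Var(\rP_\X f)\ge n\|\proj{H^\perp}f\|^2$ for all $f\in E$.
\item[(ii)] For every $m\le n$, every $\X$ unbiased to order $2m$ satisfies \eqref{eq:var} for all $F$.
\item[(iii)] The restriction of $H$ to some Borel set of full measure is a polynomial space.
\end{enumerate}
\end{theorem}

For example, (i) fails for the polynomials of total degree at most $k\ge1$ in two or more variables, when $\lambda$ has a density. Indeed, their pairwise products span a space of dimension larger than $2n-1$, which rules out (iii).

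The proof shows that six points, projected from $n-3$ others, always lie on a conic. The passage from there to a rational normal curve is a classical argument of projective geometry, see \cite[Lecture 1]{Harris} and \cite{CGMS}, which we include.

\begin{proof}
For a uniqueness set $X$, let $(\ell_x)_{x\in X}$ be the Lagrange basis of $H$, defined by $\rP_Xf=\sum_{x\in X}f(x)\ell_x$. For every Borel set $N$, we have
\[\sum_{j=1}^n\langle\varphi_j,\rP_X(\one_N\varphi_j)\rangle=\sum_{x\in X\cap N}\ell_x(x)=|X\cap N|.\]
A random set unbiased to order $1$ therefore avoids any given negligible set almost surely. Thus (iii) implies (ii) by Theorem~\ref{thm:rigidity}, and (ii) implies (i). Let us assume (i).

For almost every $Z\in S^{n+3}$, any $n$ of the coordinates of $Z$ form a uniqueness set. Split $Z$ as $(Y,A,B)$, and let $\sigma_Z$ be the $2$-neutral measure given by (a). Let $S_0\subseteq S$ have finite measure, and let $\Omega\subseteq S_0^{n+3}$ be a Borel set on which the numbers $|D(X)|$, $X\subseteq Z$, are bounded away from $0$ and $\infty$. Then $\tau=\int_\Omega\sigma_Z\dd\lambda^{\otimes(n+3)}(Z)$ is $2$-neutral and has a bounded density with respect to $\mu$. For small $\eta>0$, both $\mu+\eta\tau$ and $\mu-\eta\tau$ are thus laws unbiased to order $2$. Since $\mu$ gives equality in (i), we must have $\int\|\rP_Xf\|^2\dd\tau(X)=0$. As $\Omega$ is arbitrary, for each $f\in E$ and almost every $Z$,
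\begin{equation}\label{eq:quadratic}
\sum_X\sigma_Z(X)\|\rP_Xf\|^2=0 .
\end{equation}
Let $f$ run over the rational combinations of the indicators of a countable ring of sets of finite measure which covers $S$ and separates its points. Their restrictions to any finite set are dense. Hence, for almost every $Z$, the left-hand side of \eqref{eq:quadratic} vanishes identically as a quadratic form in the values of $f$ on $Z$.

Fix such a $Z$, and write $A=\{x,y,a\}$. Let $H_Y$ be the three-dimensional Euclidean space of the elements of $H$ that vanish on $Y$, with some orientation. Let $v_z\in H_Y$ represent the evaluation at $z$. For $z\in\{a\}\cup B$, set $\Delta_z=\det(v_x,v_y,v_z)\ne0$. At $X=Y\cup\{x,y,z\}$, the mass $\sigma_Z(X)$ is $c_a(z)\Delta_z$, up to a non-zero factor independent of $z$, and
\[\ell_x=\frac{v_y\times v_z}{\Delta_z},\qquad\ell_y=\frac{v_z\times v_x}{\Delta_z}.\]
With $Q(v)=\langle v_y\times v,v\times v_x\rangle$, the vanishing of the coefficient of $f(x)f(y)$ in \eqref{eq:quadratic} reads
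\[\sum_{z\in\{a\}\cup B}c_a(z)\frac{Q(v_z)}{\Delta_z}=0 .\]
On the other hand, $c_a(a)=1$, and $\sum_{z\in\{a\}\cup B}c_a(z)v_z=0$ because $c_a$ vanishes on $H_Y$. Let $\Lambda$ be the linear form defined on the basis $(v_z)_{z\in B}$ by $\Lambda(v_z)=Q(v_z)/\Delta_z$. By the last two relations, this equality also holds for $z=a$. The quadratic form
\[v\longmapsto Q(v)-\Lambda(v)\det(v_x,v_y,v)\]
thus vanishes at the six vectors $v_z$, $z\in A\cup B$. It is not zero, since its value at $v_x+v_y$ is $\|v_x\times v_y\|^2$.

For almost every $Z=(p_1,\ldots,p_n,q,q',x)$, this conclusion holds for every ordering of the coordinates. Let $\ell_1,\ldots,\ell_n$ now be the Lagrange basis at $p_1,\ldots,p_n$. These functions do not vanish at $q$, $q'$ or $x$. Given distinct $i,j,k$, take for $Y$ the points $p_l$ with $l\notin\{i,j,k\}$. Then $v_z$ has coordinates $(\ell_i(z),\ell_j(z),\ell_k(z))$ in a suitable basis. In these coordinates, our quadratic form has no square terms, since it vanishes for $z=p_i,p_j,p_k$. Dividing it by $\ell_i\ell_j\ell_k$, we obtain a non-trivial linear relation between $1/\ell_i$, $1/\ell_j$ and $1/\ell_k$, valid at $q$, $q'$ and $x$. The $3\times n$ matrix $(1/\ell_i(z))$, with $z\in\{q,q',x\}$, has therefore rank at most $2$. Its rows indexed by $q$ and $q'$ are independent, because $H$ separates points.

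By Fubini's theorem, we can fix $p_1,\ldots,p_n,q,q'$ so that this holds for all $x$ in a Borel set $S'$ of full measure which contains none of these points. There are then Borel functions $U$ and $V$ on $S'$ such that
\[\frac1{\ell_i(x)}=\frac{U(x)}{\ell_i(q)}+\frac{V(x)}{\ell_i(q')},\qquad1\le i\le n .\]
Since $H$ separates points, $U$ does not vanish and $\xi=V/U$ is injective. Set $\theta_i=-\ell_i(q')/\ell_i(q)$. The last display shows that $\xi-\theta_i$ does not vanish. With $w=1/\big(U\prod_j(\xi-\theta_j)\big)$, it becomes
\[\ell_i=\ell_i(q')\,w\prod_{j\neq i}(\xi-\theta_j).\]
On $S'$, the space $H$ is thus contained in the span of $w,w\xi,\ldots,w\xi^{n-1}$, and equal to it since it has dimension $n$. This proves (iii).
\end{proof}

\end{document}
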